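# A Short Proof of Strong Consistency and a Convergence Rate for the Modified Partitioning Regression Estimate under Geometric α-Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the theorem of Yao and Du on the strong pointwise consistency of the modified partitioning estimate. The sample is identically distributed and geometrically α-mixing with $E|Y|<\infty$, the partitions are nested and shrinking, and the cell volume $v_n$ and truncation level $b_n\to\infty$ satisfy $nv_n/(b_n\log^2n)\to\infty$. Their convergence rate, which also requires a moment of order $r>1$, a smoothness condition and particular choices of $v_n$ and $b_n$, follows from the same calculation. The main step is to cap an exponential product at 1. No coupling, martingale theorem or quoted exponential inequality is needed.

**Keywords** nonparametric regression; modified partitioning estimate; strong consistency; convergence rate; α-mixing.

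**MR(2000) Subject Classification** 62G05; 62G08

## 1. Introduction and three lemmas

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be random vectors in $R^d\times R^1$, each distributed as $Z=(X,Y)$, where $E|Y|<\infty$. The problem is to estimate $m(x)=E(Y|X=x)$. Stationarity is not assumed, and dependence is measured by

$$\alpha(\ell)=\sup\{|P(A\cap B)-P(A)P(B)|:\ k\ge1,\ A\in\sigma(Z_i,i\le k),\ B\in\sigma(Z_i,i\ge k+\ell)\}.$$

Strong pointwise consistency of regression estimates was studied by Algoet and Györfi [1], and Cheng [2] proposed the truncation modification for kernel estimates. The modified partitioning estimate was treated by Zhao and Diao [3] for independent samples, by Ling [4] for φ-mixing samples, and by Yao and Du [5] for geometrically α-mixing samples. The argument in [5] rests on a quoted Bernstein-type inequality which is false in the form printed there (see Remark 1). It can be repaired with the inequalities of Rio [6, Chapter 6] or Liebscher [7]. These are proved by coupling block sums with independent variables and then using an exponential inequality for the independent case. Dedecker and Merlevède [8] avoid coupling in a related deviation bound, by using a martingale approximation and a Rosenthal-type inequality.

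This paper proves both theorems of [5], with no added hypothesis, by a more elementary route. Lemma 2 below replaces these constructions by one pointwise inequality and a telescoping sum. The novelty we claim is this argument, not the strength of the resulting bound. Splitting the indices into residue classes is classical [9]. The closest argument we know is that of Panraksa [10, Theorem 3.3], who applies the mixing bound one factor at a time, along a residue class, to a product of indicators. Such a product is automatically at most 1. Exponential products are not, so we cap them, much as one stops a martingale in the proof of Ville's inequality [11].

For each $n$, let $\mathcal A_n$ be a finite or countable Borel partition of $R^d$, and write $A_n(x)$ for its cell containing $x$. We assume throughout:

**(P)** $\mathcal A_{n+1}$ refines $\mathcal A_n$ for every $n$, and $\operatorname{diam}A_n(x)\to0$ for every $x$.

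This follows from condition (i) of Lemma 1 in [5], where "monotonically increasing" partitions are understood to be nested. Given positive numbers $b_n\to\infty$, the estimate is

$$\widetilde m_n(x)=\frac{\sum_{i=1}^nI_{A_n(x)}(X_i)\,Y_iI(|Y_i|\le b_n)}{\sum_{i=1}^nI_{A_n(x)}(X_i)},\qquad 0/0=0. \tag{1.1}$$

The notation is as follows.

(1) $F$ is the law of $X$, $p_n=F(A_n(x))$, and $v_n$ is the Lebesgue measure of $A_n(x)$. We discard the union of the countably many $F$-null cells, so that $p_n>0$.

(2) $E_nW=E[W I_{A_n(x)}(X)]/p_n$ is the mean of $W$ given $X\in A_n(x)$.

(3) $Y^{(n)}=YI(|Y|\le b_n)$, and $u\wedge w=\min(u,w)$.

(4) Constants in $O(\cdot)$ may depend on $x$.

The first lemma collects standard facts on differentiation (compare [3, Lemma 1] and [12, Lemma 2.2]). We include the usual proof by a maximal inequality.

**Lemma 1** *For $F$-almost every $x$:*

*(a) $v_n=O(p_n)$;*

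*(b) $E_n|Y|^r=O(1)$, for any given $r\ge1$ with $E|Y|^r<\infty$;*

*(c) $E_nY^{(n)}\to m(x)$.*

**Proof** For a finite Borel measure $\nu$, put $\nu^*(x)=\sup_n\nu(A_n(x))/F(A_n(x))$. If $\nu^*(x)>t>0$, select the first cell $A=A_n(x)$ with $\nu(A)>tF(A)$. Since the partitions are nested, any two selected cells are equal or disjoint. Summing over them gives

$$F(\nu^*>t)\le\nu(R^d)/t. \tag{1.2}$$

In particular $\nu^*<\infty$ a.e. $[F]$. For (a), let $\nu$ be Lebesgue measure restricted to the ball $\{|x|<k\}$, $k=1,2,\dots$. If $x$ lies in this ball, so does $A_n(x)$ for large $n$. For (b), take $\nu(B)=E[|Y|^rI_B(X)]$.

For (c), take $b>0$ and a bounded continuous function $\varphi$, and put

$$W=|Y|I(|Y|>b)+|m(X)-\varphi(X)|,\qquad \nu(B)=E[WI_B(X)].$$

Since $E_nY=E_nm(X)$, we have $|E_nY^{(n)}-E_n\varphi(X)|\le E_nW\le\nu^*(x)$ once $b_n\ge b$. Also $E_n\varphi(X)\to\varphi(x)$ by (P). Hence

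$$\Delta(x):=\limsup_{n\to\infty}|E_nY^{(n)}-m(x)|\le\nu^*(x)+|\varphi(x)-m(x)|.$$

By (1.2) and Markov's inequality, $F(\Delta>2t)\le2EW/t$ for every $t>0$. Bounded continuous functions are dense in $L^1(F)$, so $b$ and $\varphi$ can be chosen to make $EW$ arbitrarily small. Thus $\Delta=0$ a.e. $[F]$. □

The next lemma is the only place where the definition of $\alpha$ is used.

**Lemma 2** *Let $f$ be a Borel function with $|f|\le1$. For all integers $n,\ell\ge1$ and all $t>0$,*

$$P\Big(\sum_{i=1}^nf(Z_i)\ge nEf(Z)+nEf^2(Z)+\ell t\Big)\le\ell e^{-t}+e^2n\alpha(\ell). \tag{1.3}$$

**Proof** Let $\xi_i=e^{f(Z_i)}/Ee^{f(Z)}$, so that $E\xi_i=1$ and $0<\xi_i\le e^2$. Define

$$M_i=e^{-t}\quad(i\le0),\qquad M_i=M_{i-\ell}\,\xi_i\quad(i\ge1),$$

and put $U_i=M_{i-\ell}I(M_{i-\ell}<1)$. Then, for $i\ge1$,

$$M_i\wedge1\le M_{i-\ell}\wedge1+U_i(\xi_i-1). \tag{1.4}$$

Indeed, the right side equals $M_i$ if $M_{i-\ell}<1$, and equals 1 otherwise. The variable $U_i$ lies in $[0,1]$ and depends only on the $Z_j$ with $j\le i-\ell$. Therefore

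$$E[U_i(\xi_i-1)]=\operatorname{Cov}(U_i,\xi_i)=\int_0^1\!\!\int_0^{e^2}\operatorname{Cov}\big(I(U_i>u),I(\xi_i>w)\big)\,\mathrm dw\,\mathrm du\le e^2\alpha(\ell).$$

Take expectations in (1.4) and sum over $1\le i\le n$. The sum telescopes to

$$\sum_{i=n-\ell+1}^nE(M_i\wedge1)\le\ell e^{-t}+e^2n\alpha(\ell).$$

Since $P(M_i\ge1)\le E(M_i\wedge1)$, the variables $M_{n-\ell+1},\dots,M_n$ are all less than 1 outside an event of probability at most $\ell e^{-t}+e^2n\alpha(\ell)$. Their product $e^{-\ell t}\xi_1\cdots\xi_n$ is then less than 1, and so

$$\sum_{i=1}^nf(Z_i)<n\log Ee^{f(Z)}+\ell t\le nEf(Z)+nEf^2(Z)+\ell t.$$

The last step uses $\log w\le w-1$, and $e^u\le1+u+u^2$ for $|u|\le1$. □

**Lemma 3** *Suppose $\alpha(n)=O(\rho^n)$ for some $0<\rho<1$. If the Borel functions $f_n$ satisfy $|f_n|\le1$ for large $n$ and $nEf_n^2(Z)=O(\log^2n)$, then*

$$\sum_{i=1}^nf_n(Z_i)=nEf_n(Z)+O(\log^2n)\quad\text{a.s.}$$

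**Proof** Apply Lemma 2 to $f_n$ and $-f_n$, with $t=2\log n$ and $\ell=\lceil3\log n/\log(1/\rho)\rceil$. Then $\ell t=O(\log^2n)$, and the right side of (1.3) is $O(n^{-2}\log n)$. The Borel–Cantelli lemma gives the result. □

## 2. Strong consistency of the estimate

The following statement contains Theorem 2.1 of [5].

**Theorem 2.1** *Let the $(X_i,Y_i)$ be identically distributed with $E|Y|<\infty$, let (P) hold, and let $b_n\to\infty$. Suppose that*

*(i) $\alpha(n)=O(\rho^n)$ for some $0<\rho<1$;*

*(ii) for $F$-almost every $x$,*

$$\frac{\sqrt{nv_n}}{\sqrt{b_n}\,\log n}\to\infty. \tag{2.1}$$

*Then, for $F$-almost every $x$,*

$$\widetilde m_n(x)\to m(x)\quad\text{a.s.} \tag{2.2}$$

**Proof** Fix $x$ for which (2.1) and Lemma 1, with $r=1$, hold. By Lemma 1(a),

$$\delta_n:=\log n\,\sqrt{\frac{b_n}{np_n}}\to0.$$

Let $h_n(y)$ be either $yI(|y|\le b_n)$ or the constant 1. In both cases $|h_n|\le b_n$ for large $n$, and $E_n|h_n(Y)|=O(1)$ by Lemma 1(b). Put

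$$f_n(s,y)=\frac{\delta_n}{b_n}I_{A_n(x)}(s)\,h_n(y).$$

For large $n$ we have $|f_n|\le1$ and

$$nEf_n^2(Z)\le\frac{np_n\delta_n^2}{b_n}E_n|h_n(Y)|=O(\log^2n).$$

Apply Lemma 3 and divide by $np_n\delta_n/b_n=(\log^2n)/\delta_n$. This gives

$$\frac1{np_n}\sum_{i=1}^nI_{A_n(x)}(X_i)\,h_n(Y_i)=E_nh_n(Y)+O(\delta_n)\quad\text{a.s.}$$

The two choices of $h_n$ yield the numerator and the denominator of (1.1). Since $E_nY^{(n)}$ is bounded,

$$\widetilde m_n(x)=\frac{E_nY^{(n)}+O(\delta_n)}{1+O(\delta_n)}=E_nY^{(n)}+O(\delta_n)\quad\text{a.s.} \tag{2.3}$$

Now (2.2) follows from Lemma 1(c). □

By Fubini's theorem, it is equivalent to say that, almost surely, $\widetilde m_n\to m$ a.e. $[F]$.

**Remark 1** Lemma 3 of [5] bounds the probability that a sum of $n$ centered, bounded, geometrically mixing variables exceeds $\varepsilon$ in absolute value by $c_1\theta^{-1}\exp(-c_2\sqrt\varepsilon)$, with constants independent of $n$. Independent symmetric signs satisfy its hypotheses. For these, with $\varepsilon=\sqrt n$, the bound tends to 0, while the probability has a positive limit by the central limit theorem.

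Direct substitution of the Bernstein inequality of Merlevède, Peligrad and Rio [13, Theorem 2] does not close this gap. For summands bounded by $b_n$ and a deviation of order $np_n$, its exponent is at most of order $np_n/(b_n\log^2n)$. Under (2.1) this may diverge too slowly for the Borel–Cantelli lemma to apply.

## 3. Convergence rate of the estimate

A rate requires smoothness of $m$. We assume that, for some $0<q\le1$ and $F$-almost every $x$,

$$E_n|m(X)-m(x)|=O(v_n^q). \tag{3.1}$$

Since $v_n\to0$ by (P), this is implied by condition (3.1) of [5]. Part (b) below is Theorem 3.1 of [5].

**Theorem 3.1** *Let the $(X_i,Y_i)$ be identically distributed with $E|Y|^r<\infty$ for some $r>1$. Assume (P), (3.1) and condition (i) of Theorem 2.1.*

*(a) If $b_n\to\infty$ and (2.1) holds a.e. $[F]$, then, for $F$-almost every $x$,*

$$\widetilde m_n(x)-m(x)=O\Big(v_n^q+b_n^{1-r}+\log n\,\sqrt{\frac{b_n}{nv_n}}\Big)\quad\text{a.s.} \tag{3.2}$$

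*(b) If*

$$v_n=\Big(\frac{\log^2n}{\sqrt n}\Big)^{\frac{3(r-1)}{4(r+1)(q+1)}}\quad\text{a.e. }[F],\qquad b_n=v_n^{-\frac{q+1}{r-1}},$$

*then $\widetilde m_n(x)-m(x)=O(v_n^q)$ a.s., for $F$-almost every $x$.*

**Proof** (a) We have $|Y-Y^{(n)}|\le b_n^{1-r}|Y|^r$ and $E_nY=E_nm(X)$. So (3.1) and Lemma 1(b) give

$$|E_nY^{(n)}-m(x)|\le E_n|m(X)-m(x)|+b_n^{1-r}E_n|Y|^r=O(v_n^q+b_n^{1-r}).$$

Combining this with (2.3) and Lemma 1(a) proves (3.2).

(b) Here $v_n\to0$, $b_n\to\infty$ and $b_n^{1-r}=v_n^{q+1}$. For large $n$,

$$b_nv_n^{-(2q+1)}\le b_nv_n^{-2(q+1)}=\Big(\frac{\sqrt n}{\log^2n}\Big)^{\frac{3(2r-1)}{4(r+1)}}\le n^{3/4},$$

because the exponent is less than $3/2$. Hence

$$\frac{b_n\log^2n}{nv_n}\le v_n^{2q}\,\frac{\log^2n}{n^{1/4}}=o(v_n^{2q}).$$

Thus (2.1) holds, and each term in (3.2) is $O(v_n^q)$. □

**Remark 2** Under the assumptions of Theorem 3.1, a different choice of parameters gives a faster rate. Put

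$$\varepsilon_n=\frac{\log^2n}{n},\qquad \kappa=\frac{r-1}{(2q+1)(r-1)+q}.$$

Take $v_n$ of exact order $\varepsilon_n^{\kappa}$, as is possible with dyadic cubes, and take $b_n=\varepsilon_n^{-\kappa q/(r-1)}$. Then (2.1) holds, and all three terms in (3.2) are $O(\varepsilon_n^{\kappa q})$. The rate in (b) is $n^{-\kappa_0q}$ up to logarithms, where $\kappa_0=3(r-1)/(8(r+1)(q+1))$. Since $(2q+1)(r-1)+q<2(q+1)(r+1)$, we have $\kappa>\frac43\kappa_0$.
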